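\documentclass[letterpaper, 10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE \bf A Min--Max Proof of the Continuity of Dubins Path Length
for a Distant Target on a Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pursuer with minimum turn radius $\rho$ is to meet a target that flies around a circle, and must arrive with the target's heading. Manyam, Casbeer, Von Moll and Fuchs showed that, if every point of the circle is more than $4\rho$ from the pursuer's starting point, the length of the shortest Circle-Straight line-Circle (CSC) path varies continuously along the circle. Their proof follows the four path types through their jumps. We give a short proof, under the same distance condition, in which the types are never separated. The CSC paths are critical points of one explicit function, and the distance condition forces them to be maxima. This gives a min--max formula for the length, from which Lipschitz continuity can be read off for a circle of any radius. Combined with the classical description of shortest paths, it shows that under this condition a CSC path achieves the earliest interception.
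\end{abstract}

\section{INTRODUCTION} \label{sec:intro}

A fixed wing aircraft that is to join another one in a circular orbit has to reach the orbit at the right place, with the right heading, and at the right time. Since it cannot turn arbitrarily sharply, it is usually modeled as a Dubins vehicle: a point that moves forward in the plane at constant speed, with turn radius at least $\rho$. A natural plan is to compute the shortest flight time to each point of the orbit, and to aim for the first point at which this time equals the target's. The plan fails if the flight time jumps past the target's time without ever matching it, and the Dubins length does have jumps in general.

Manyam, Casbeer, Von Moll and Fuchs \cite{MCVF} showed that no jump occurs when the whole orbit is more than $4\rho$ from the pursuer. The purpose of this paper is to give a simpler proof of their theorem. The proof is self-contained and uses only calculus in one variable.

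\subsection{Literature}
Shortest paths of bounded curvature were described by Dubins \cite{Dubins}. For endpoints more than $4\rho$ apart, they consist of an arc, a straight segment and an arc (CSC) \cite{Bui,Goaoc}. Shortest paths to a circle are treated in \cite{MCVFcircle,Chen}. Interception of a moving target has been studied with a free final heading in \cite{Meyer}, and with a prescribed one in \cite{ZhengChen,BuzikovGalyaev}.

The closest earlier work is \cite{MCVF}. Its proof starts from separate length formulas for the CSC types, which may jump when an arc vanishes \cite{MCVFcircle}. It pairs each jumping type with another one that takes over, and checks one-sided limits for the last arc and for the first arc. It is written out for a target circle of radius $\rho$, and the theorem is asserted for other radii as well. Our proof needs neither the location of the jumps nor a pairing of types, and the radius plays no role in it.

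Some of our ingredients are familiar. Measuring headings from the line between the endpoints is standard \cite{Shkel,KimCheong}. Derivatives of CSC lengths, in which the expression $1-\cos(\text{arc angle})$ appears, were computed in \cite{Goaoc,MCVFcircle}. The direction of the straight segment, which is our variable, is that of the position costate in the optimal control treatment \cite{BCL}. We are not aware of an earlier statement of the min--max formula (\ref{eq:minmax}) below.

Section~\ref{sec:prb} sets up the problem and outlines the approach. The continuity theorem is proved in Section~\ref{sec:dubpaths} and applied to interception in Section~\ref{sec:optpath}. Section~\ref{sec:concl} concludes, and the Appendix treats the borderline distance $4\rho$.

\section{Problem Description} \label{sec:prb}

We keep the notation of \cite{MCVF}. The pursuer starts at $p_i$ with heading $\theta_i$ and has speed $v_p>0$. The target circle has center $C_t$ and radius $r_t>0$. At angular position $\alpha\in\mathbb{R}$, the target's position and heading are
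\[
p(\alpha)=C_t+r_t(\cos\alpha,\sin\alpha),\qquad \theta(\alpha)=\alpha+\sigma\frac{\pi}{2},
\]
where $\sigma=-1$ for clockwise and $\sigma=1$ for counter-clockwise travel. The target has speed $v_t>0$, and at time $t$ it is at $\alpha(t)=\alpha_i+\sigma v_t t/r_t$. The \emph{$4\rho$ condition} is
\[
|p(\alpha)-p_i|>4\rho\quad\text{for all }\alpha.
\]

A path is \emph{admissible} if it is $C^1$, piecewise $C^2$, and has curvature at most $1/\rho$. An \emph{interception at time $t$} is an admissible path of length $v_pt$ from $(p_i,\theta_i)$ to the target's position and heading at time $t$. The problem posed in \cite{MCVF} is to find the shortest, or equivalently the earliest, interception.

We describe a CSC path by a triple $(a,s,b)$ with $a,b\in\mathbb{R}$ and $s\ge0$. The vehicle turns at radius $\rho$ through the signed angle $a$, flies straight for a distance $s$, and turns at radius $\rho$ through the signed angle $b$. Left turns are positive, so the signs of $a$ and $b$ encode the types LSL, LSR, RSL and RSR. Let $D_{CSC}(\alpha)$ be the least length of a CSC path from $(p_i,\theta_i)$ to $(p(\alpha),\theta(\alpha))$. Deleting a full loop from an arc shortens a path and preserves its end configuration. Hence allowing arbitrary real $a,b$ does not change the minimum, and
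\[
D_{CSC}=\min\{D_{LSL},D_{LSR},D_{RSL},D_{RSR}\}
\]
is the function studied in \cite{MCVF}.

Under the $4\rho$ condition, this paper provides:
\begin{itemize}
\item a single formula for $D_{CSC}$, valid for all four types;
\item a short proof that $D_{CSC}$ is continuous, with an explicit Lipschitz constant;
\item as a consequence, an iteration that converges to the earliest interception time.
\end{itemize}

\subsection{Solution Approach}
An arc of unit radius and signed angle $u$ is longer than its signed projection on the tangent at either end by the amount
\[
g(u)=|u|-\sin|u|.
\]
The length of a CSC path is therefore the projection of its displacement on the direction of the straight segment, plus two such excesses. We regard this sum as a function $F$ of that direction. The first derivative of $F$ turns out to be the sideways miss of the path, and the second derivative is minus the length of the straight segment. Thus the length of the path is a maximum value of $F$, and maximum values depend continuously on parameters.

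\section{Analysis of Dubins Paths} \label{sec:dubpaths}

Write $p(\alpha)-p_i=d\,(\cos\beta,\sin\beta)$ with $d>0$, and let $\mu=\theta_i-\beta$ and $\nu=\theta(\alpha)-\beta$ be the two headings measured from the line of sight. Put $I=[-\pi/2,\pi/2]$.

\begin{theorem} \label{thm:main}
Under the $4\rho$ condition, for any $r_t>0$ and either direction of travel, $D_{CSC}(\alpha)$ is continuous in $\alpha$. More precisely,
\begin{multline} \label{eq:minmax}
D_{CSC}=\min_{k,l\in\mathbb{Z}}\ \max_{\phi\in I}\ \bigl[\,d\cos\phi+\rho\,g(\phi-\mu-2\pi k)\\
+\rho\,g(\nu+2\pi l-\phi)\,\bigr],
\end{multline}
and $D_{CSC}(\alpha)$ is Lipschitz with constant $2(r_t+\rho)$.
\end{theorem}

The proof rests on two lemmas. For both, we scale so that $\rho=1$, and choose coordinates in which the path starts at the origin and is to end at $(d,0)$. The function $g$ is of class $C^2$, with
\[
g'(u)=\sgn(u)(1-\cos u),\qquad g''(u)=\sin|u|.
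\]
In particular $|g'|\le2$. For arbitrary real numbers $\mu,\nu$, define
\[
F(\phi)=d\cos\phi+g(\phi-\mu)+g(\nu-\phi).
\]

\begin{lemma} \label{lem:crit}
Let $\phi\in\mathbb{R}$, $s\ge0$, $a=\phi-\mu$ and $b=\nu-\phi$. The path $(a,s,b)$ that leaves the origin with heading $\mu$ ends at $(d,0)$ if and only if
\begin{equation} \label{eq:crit}
F'(\phi)=0\quad\text{and}\quad F''(\phi)=-s.
\end{equation}
In that case its length is $F(\phi)$.
\end{lemma}

\begin{proof}
The straight segment has heading $\phi$. Use axes rotated by $\phi$, so that this heading becomes $0$. The heading then runs from $-a$ to $0$ on the first arc, and from $0$ to $b$ on the second. Integrating the unit tangent shows that the chords of the arcs are $(g''(a),-g'(a))$ and $(g''(b),g'(b))$. The goal has coordinates $(d\cos\phi,-d\sin\phi)$. It is therefore reached exactly when
\begin{equation} \label{eq:close}
\begin{aligned}
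d\cos\phi&=g''(a)+s+g''(b),\\
-d\sin\phi&=-g'(a)+g'(b).
\end{aligned}
\end{equation}
The first equation says $F''(\phi)=-s$, and the second says $F'(\phi)=0$. By the first, the length $|a|+s+|b|$ equals $d\cos\phi+g(a)+g(b)=F(\phi)$.
\end{proof}

\subsection{Continuity of the shortest CSC length}
The distance condition enters through the fact that a chord of a unit circle has length at most $2$.

\begin{lemma} \label{lem:max}
Let $d>4$.
\begin{enumerate}
\item[(i)] On any CSC path from the origin to $(d,0)$, the heading $\phi$ after the first arc satisfies $\cos\phi\ge0$.
\item[(ii)] $F$ has exactly one critical point in $I$. This point maximizes $F$ over $I$, and $F''\le0$ there.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ be any critical point of $F$, and set $s=-F''(\phi)$, whatever its sign. Then (\ref{eq:close}) holds. In the unrotated axes, it says that the two chords and the vector $s(\cos\phi,\sin\phi)$ add up to $(d,0)$. Taking first coordinates gives
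\begin{equation} \label{eq:sign}
s\cos\phi\ \ge\ d-4\ >\ 0.
\end{equation}
By Lemma~\ref{lem:crit}, this applies to any CSC path to $(d,0)$, with $\mu=\phi-a$ and $\nu=\phi+b$. There $s\ge0$, and (i) follows.

Since $|g'|\le2$ and $d>4$, we have $F'(-\pi/2)>0>F'(\pi/2)$. So the maximum of $F$ over $I$ is attained at an interior critical point. By (\ref{eq:sign}), $F''<0$ at every critical point in $I$. There cannot be two of them, since $F$ would have a local minimum in between.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\rho=1$, and let $F_{kl}$ be the function $F$ formed with $\mu+2\pi k$ and $\nu+2\pi l$. By Lemma~\ref{lem:max}(ii) and Lemma~\ref{lem:crit}, each number $\max_I F_{kl}$ is the length of a CSC path joining the two given configurations.

Conversely, let $(a,s,b)$ be such a path. By Lemma~\ref{lem:max}(i), its heading after the first arc is represented by some $\phi\in I$. Then $\phi-a=\mu+2\pi k$ and $\phi+b=\nu+2\pi l$ for some integers $k,l$. By Lemma~\ref{lem:crit}, $\phi$ is a critical point of $F_{kl}$ and the length is $F_{kl}(\phi)$, which is $\max_I F_{kl}$ by Lemma~\ref{lem:max}(ii). This proves (\ref{eq:minmax}) for $\rho=1$, and scaling gives it for all $\rho$.

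Now let $\alpha$ vary, with $\beta$ chosen as a smooth function of $\alpha\in\mathbb{R}$. Since $|p'(\alpha)|=r_t$, we have $|d'|\le r_t$ and $|\beta'|\le r_t/d\le r_t/(4\rho)$. For fixed $k,l,\phi$, the derivative in $\alpha$ of the bracket in (\ref{eq:minmax}) is thus bounded in absolute value by
\[
|d'|+2\rho|\beta'|+2\rho(1+|\beta'|)\ \le\ 2(r_t+\rho).
\]
Maxima and minima preserve a common Lipschitz constant, so $D_{CSC}$ has this constant too.
\end{proof}

Paths with one or both arcs vanishing need no separate treatment, because $g$ is $C^2$ across $0$. The Appendix shows that Theorem~\ref{thm:main} remains true when the distance is only assumed to be at least $4\rho$.

\section{Optimal Interception Path} \label{sec:optpath}

To compare CSC paths with all other paths we use, as \cite{MCVF} does, the following classical result \cite{Dubins,Bui,Goaoc}: \emph{between two configurations whose positions are more than $4\rho$ apart, no admissible path is shorter than the shortest CSC path.} This result was not used in Section~\ref{sec:dubpaths}. Define
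\[
G(t)=D_{CSC}(\alpha(t))-v_pt,\qquad M=v_p+2v_t\Bigl(1+\frac{\rho}{r_t}\Bigr).
\]

\begin{prop}
Under the $4\rho$ condition, $G$ has a first positive zero $t^*$. The shortest CSC path to the target's configuration at time $t^*$ is an optimal interception path. Moreover, the sequence
\begin{equation} \label{eq:iter}
t_0=0,\qquad t_{n+1}=t_n+G(t_n)/M
\end{equation}
is nondecreasing and converges to $t^*$.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:main}, $G$ is Lipschitz with constant $M$. We have $G(0)>0$, and $G(t)\to-\infty$ because $D_{CSC}$ is continuous and periodic. Hence $t^*$ exists, and $G>0$ on $[0,t^*)$. The stated path has length $v_pt^*$, so it is an interception. Any interception at a time $t$ has length $v_pt\ge D_{CSC}(\alpha(t))$ by the classical result. Then $G(t)\le0$, and so $t\ge t^*$.

If $0\le t_n\le t^*$, then $0\le G(t_n)\le M(t^*-t_n)$, which gives $t_n\le t_{n+1}\le t^*$. The sequence thus has a limit in $[0,t^*]$. By (\ref{eq:iter}) the limit is a zero of $G$, and hence equals $t^*$.
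\end{proof}

The intermediate value argument in the first paragraph is that of \cite{MCVF}, where a zero is then located by bisection. We use (\ref{eq:iter}) because optimality requires the \emph{first} zero, which a sign change alone does not single out. This is the standard iteration for the first zero of a Lipschitz function, and related iterations are applied to interception in \cite{Buzikov}.

\section{CONCLUSIONS} \label{sec:concl}

For endpoints at least $4\rho$ apart, the shortest CSC length is a min--max of one explicit expression in the distance and the two headings. The continuity theorem of \cite{MCVF} follows directly, for every target radius and with a Lipschitz bound. Under the $4\rho$ condition, the classical description of shortest paths then shows that a CSC path gives the earliest interception, and a monotone iteration converges to its time.

\section*{Appendix}

The introduction of \cite{MCVF} words the distance condition as ``at least'' $4\rho$. To cover this reading, we show that Lemma~\ref{lem:max} also holds for $d=4$. The proof of Theorem~\ref{thm:main} then applies unchanged.

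\begin{proof}[Proof of Lemma~\ref{lem:max} for $d=4$]
In the unrotated axes, the first coordinates of the two chords are $\sgn(a)(\sin\phi-\sin\mu)$ and $\sgn(b)(\sin\nu-\sin\phi)$. Each is at most $1+|\sin\phi|$. In place of (\ref{eq:sign}) we therefore have, at every critical point,
\[
s\cos\phi\ \ge\ 2-2|\sin\phi|,
\]
and the right side is positive whenever $\cos\phi\ne0$. This gives (i), and shows that $F''<0$ at all critical points interior to $I$.

We also have $F'(-\pi/2)\ge0\ge F'(\pi/2)$. If both inequalities are strict, (ii) follows as before. Otherwise, after changing the signs of $\phi,\mu,\nu$ if necessary, $F'(\pi/2)=0$. This forces $g'(\pi/2-\mu)=2$ and $g'(\nu-\pi/2)=-2$, so $\pi/2-\mu$ and $\pi/2-\nu$ are positive odd multiples of $\pi$. For $\phi\in I$ we then get
\[
g'(\phi-\mu)=-g'(\nu-\phi)=1+\sin\phi,
\]
and hence $F'(\phi)=2-2\sin\phi$. Thus $\pi/2$ is the only critical point in $I$, it maximizes $F$ over $I$, and $F''(\pi/2)=0$.
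\end{proof}

\end{document}
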